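# Transitivity Is Not Enough: Conditional and Black-Box Limits on Selecting Preferred Answer Sets with Algebraic Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer Set Programming (ASP) offers two general ways to optimize. The asprin framework accepts strict partial orders as preferences, while algebraic measures add up the weights of all answer sets in a semiring. Bozzato, Eiter and Kiesel obtained a preferred model of a contextual knowledge base as such a sum, relying on transitivity of the preference. We show that transitivity does not suffice in general. First, partial orders given by circuits can be compiled in randomized polynomial time into measures that select a preferred answer set if and only if NP = RP. The same equivalence holds for compiling them into linear extensions. Second, in the black-box model, every rule that selects one preferred answer set over $n$ atoms needs $\exists\forall$-certificates of cost $2^{\Omega(\sqrt n)}$, even if the preference is a forest. Hence, relative to an oracle, a preferred answer set can be found with zero error using an NP oracle, but not by any single-valued $\Sigma_2^p$ function. Relative to that oracle, this excludes polynomial-time algorithms with adaptive weight queries over succinct idempotent semirings, as well as reductions to the Linear Ordering Principle.

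## 1 Introduction

Preferences in knowledge representation are usually partial: two models may make different exceptions without either being better. Accordingly, the asprin framework (Brewka et al. 2015) lets the user specify a strict partial order and looks for an undominated answer set. *Algebraic measures* give each answer set a value in a semiring and return the sum of these values. Semirings cover counting, probabilistic inference and optimization in one formalism (Eiter and Kiesel 2023).

Bozzato et al. (2021) brought the two approaches together for Contextualized Knowledge Repositories (CKRs). They proposed a semiring whose addition keeps the better of two models and compares incomparable models lexicographically. One overall weight query is then meant to return a preferred model. They identify transitivity as the property on which this construction depends, and transitivity is also what asprin requires.

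This raises a general question: *can algebraic measures efficiently select a preferred answer set for every transitive preference?* If efficiency is ignored, they can, because every partial order has a linear extension (Szpilrajn 1930). However, an overall weight is determined by its input. A measure therefore has to break all ties in one fixed way, whereas a search procedure may return any optimum that it reaches.

We show that this difference has a computational price. Our contributions are as follows.

**(1)** A randomized polynomial-time compiler from partial orders, given as circuits, to selecting measures exists if and only if NP = RP (Theorem 1). The semiring is arbitrary and may depend on the preference, but the measure must work for every program. The same condition characterizes when linear extensions can be compiled efficiently.

**(2)** Our main result concerns arbitrary tie-breaking rules in the black-box model. No rule that selects a preferred element of every forest order has $\exists\forall$-certificates of cost below $2^{c\sqrt n}$, for a constant $c>0$ (Theorem 2).

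**(3)** Relative to an oracle, it follows that rewriting the program and asking many adaptive weight queries does not help if the semirings are idempotent and succinct. Relative to the same oracle, the problem has a zero-error polynomial-time algorithm with an NP oracle but no pseudodeterministic one, and it does not reduce to optimization over linear orders (Theorem 3).

The lower bounds concern general partial orders, not the particular preference used in CKRs. The two main proofs are given in full in the appendices.

## 2 Preliminaries

**Programs and Preferences.** We identify interpretations over $n$ atoms with strings in $\{0,1\}^n$. Programs may contain choice rules and constraints, so every set of interpretations is the set $\mathcal{AS}(\Pi)$ of answer sets of some program $\Pi$. A *preference* is a strict partial order $\succ$, where $x\succ y$ means that $x$ is better. An answer set is *preferred* if no answer set is better.

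**Semirings and Measures.** A semiring has an associative and commutative addition $\oplus$ and an associative multiplication $\otimes$ that distributes over it. Both have neutral elements, and the additive one annihilates. The semiring is *idempotent* if $s\oplus s=s$ for all $s$.

A weighted formula $\alpha$ is built from semiring constants and literals by sums and products. True literals evaluate to one and false literals to zero. We write $\alpha(x)$ for the value at $x$. The *overall weight* of $\Pi$ is
$$\mu(\Pi)=\bigoplus_{x\in\mathcal{AS}(\Pi)}\alpha(x).$$

**Complexity.** A function with polynomially bounded output is *single-valued $\Sigma_2^p$* if its graph is in $\Sigma_2^p$. A *zero-error* algorithm returns a correct solution or reports failure, the latter with probability at most $1/2$. It is *pseudodeterministic* (Gat and Goldwasser 2011) if all successful runs on an input return the same solution.

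The *Linear Ordering Principle* (LOP) of Korten and Pitassi (2024) is the following problem. Given a circuit for a binary relation, find its minimum or a violation of the axioms of linear orders.

## 3 Preferred Answer Sets as Overall Weights

We first note that lexicographic tie-breaking need not give a semiring, even for a transitive preference.

**Example 1.** Consider a CKR with contexts $c_0\prec c_1\prec c_3$ and $c_0\prec c_2$. For $i=1,2,3$, context $c_i$ contains the defeasible axiom $S\sqsubseteq A_i$. Context $c_0$ asserts $S(e)$ and makes the $A_i$ pairwise disjoint. There are three least justified models $x_i$, where $x_i$ satisfies $A_i(e)$ at $c_0$. Specificity gives $x_1\succ x_3$, and $x_2$ is incomparable with both.

Order the atoms so that $x_3<x_2<x_1$ lexicographically. The addition proposed by Bozzato et al. (2021) for $\mathcal R_{\rm one}$ gives
$$(x_1\oplus x_3)\oplus x_2=x_2,\qquad x_1\oplus(x_3\oplus x_2)=x_1.$$
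Thus it is not associative. ◇

Numerical weights repair this example. To ask whether a repair is always available, we allow any semiring and any way of reading off the result.

**Definition 1 (selecting measure).** A *selecting measure* for $\succ$ consists of a semiring, a weighted formula $\alpha$ and a map $\mathrm{dec}$ such that $\mathrm{dec}(\mu(\Pi))$ is a preferred answer set of $\Pi$ whenever $\mathcal{AS}(\Pi)\ne\emptyset$.

An *implementation* encodes the values $s(Y)=\bigoplus_{x\in Y}\alpha(x)$, for $Y\subseteq\{0,1\}^n$, injectively by strings of a fixed length $\ell$. It provides circuits for $\alpha$, for $\mathrm{dec}$, and for computing $s(Y\cup Y')$ from $s(Y)$ and $s(Y')$ when $Y$ and $Y'$ are disjoint.

The values may store several candidates, counters or hashes. Idempotence is not required. A *compiler* is a randomized polynomial-time algorithm that receives a circuit, promised to define a preference, and produces a correct output with probability at least $2/3$.

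**Theorem 1.** *The following are equivalent:*

1. *NP = RP;*
2. *some compiler produces a circuit for a linear extension of the given preference;*
3. *some compiler produces an implementation of a selecting measure for the given preference.*

*The equivalence also holds for preferences without three-element chains.*

Intuitively, a short sum cannot record which dominators are absent. A selecting measure must therefore tend to pick interpretations that have no dominator at all. We construct an order in which each such interpretation reveals a linear equation for a hidden satisfying assignment. The argument also applies to a fixed preference.

**Corollary 1.** *If $\mathrm{UP}\not\subseteq\mathrm{P/poly}$, then some polynomial-time decidable family of preferences has neither linear extensions nor selecting measures of polynomial circuit size.*

## 4 Canonical Selection

Theorem 1 leaves room for methods that rewrite the program or ask several queries. We now consider all methods that commit to one result and can certify it. Without this commitment, an NP oracle and randomness suffice.

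**Proposition 1.** *Given circuits for a nonempty set of answer sets and a preference, a preferred answer set can be found with zero error in polynomial time using an NP oracle. This holds relative to every oracle.*

*Proof.* We use the usual halving argument for linear orders. Repeatedly replace the current answer set by a uniformly random better one. Uniform sampling of NP witnesses takes expected polynomial time with an NP oracle (Bellare et al. 2000), and this result relativizes.

Suppose that $b>0$ answer sets are better than the current one. They contain at most $\binom b2$ comparable pairs and, by transitivity, everything better than any of them. So the expected next value of $b$ is below $b/2$. After $n+2$ rounds we have $b=0$ with probability at least $3/4$, and the oracle can check this. □

In the black-box model, the input is a set of answer sets together with a preference on it. We call the answer sets *nodes* and the strings in $\{0,1\}^n$ *names*. If $x\succ z$, then $z$ is an *ancestor* of $x$ and $x$ is a *descendant* of $z$. The input is a *forest* if the ancestors of each node form a chain. Its preferred nodes are its leaves. We write $P|W$ for the restriction of a forest $P$ to its nodes in $W$.

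**Definition 2 (canonical selector).** A *test* with *support* $W$ is a condition on forests $P$ that depends only on $P|W$. A *claim* consists of an output name and a finite list of tests. It *holds* in $P$ if all its tests pass.

A *canonical selector of cost $k$* is a set of at most $2^k$ claims, with supports of size at most $k$, such that in every nonempty forest:

- some claim holds, and
- all claims that hold have the same output, which is a leaf.

A claim models the existential guess of a $\Sigma_2^p$ algorithm, and its tests model the universal check. The number of tests is unrestricted. A test may inspect both present and absent names, and neither claims nor tests need to be efficiently computable.

**Example 2.** If only chains are allowed, cost $O(n)$ suffices. The claim for $y$ tests that $y$ is a node and that $z\succ y$ fails for each $z$. For forests of height $d$, cost $O(dn)$ suffices. Start at the least name present, repeatedly move to the least descendant, and let the claim list this path. ◇

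**Theorem 2.** *There is a constant $c>0$ such that, for all sufficiently large $n$, every canonical selector for forests with names in $\{0,1\}^n$ has cost greater than $2^{c\sqrt n}$.*

We outline the proof. Two claims with different outputs cannot both hold when their supporting nodes are placed side by side. This gives a symmetric game in which at most one player wins. We let a learning algorithm play the game against itself and add the nodes of its moves to a growing forest. At the end, every leaf receives a new child. A claim that holds in the final forest then yields a strategy that would have won almost every round. This contradicts the learner's regret bound.

The difficulty is that a claim can depend on many more than $k$ nodes. Its tests may read the shape of one part of the forest, compute a name from it, and require that name to be present. We control these dependencies on $O(\log k)$ nested time scales. The number of nodes that remain unaccounted for halves from each scale to the next.

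## 5 Consequences for Weight Queries

An *idempotent weight query* specifies a set $Y$ of strings, a weight map $w$ into an idempotent commutative monoid, and the zero and addition of that monoid. All are given by circuits, and elements have unique $\ell$-bit codes. The answer is $\bigoplus_{x\in Y}w(x)$.

This includes overall weights of normal programs over idempotent semirings with polynomial-time operations and polynomial-size partial sums. NP queries and optimization with weak constraints are special cases. Relative to an oracle, all circuits may contain oracle gates.

**Theorem 3.** *There is an oracle $O$ that presents, for each $n$, a nonempty forest $P_n$ with names in $\{0,1\}^n$, such that no single-valued $\Sigma_2^{p,O}$ function maps every $1^n$ to a preferred node of $P_n$. In particular, relative to $O$, none of the following finds such a node in polynomial time:*

1. *a deterministic algorithm with adaptive idempotent weight queries;*
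2. *a pseudodeterministic zero-error algorithm with an NP oracle;*
3. *a deterministic Turing reduction to LOP.*

*A zero-error algorithm with an $\mathrm{NP}^O$ oracle does find one in polynomial time.*

*Proof.* The oracle answers whether a name is a node and whether one node is better than another. Enumerate the polynomial-time oracle predicates $V(1^n,y,a,b)$, with polynomial bounds on $|a|$ and $|b|$. For the next predicate, choose a large $n$ for which $P_n$ is undefined. Fix all other undefined forests within its query range to have one node.

For each pair $(y,a)$, form a claim with output $y$. For each $b$ and each rejecting computation path, include the test that $P_n$ disagrees with that path. The claim holds exactly when $V$ accepts for all $b$. These claims have polynomial cost. By Theorem 2, there is a nonempty forest for which $\{y:\exists a\,\forall b\,V\}$ does not consist of exactly one leaf. Take it as $P_n$. This proves the first assertion.

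It remains to see that the three kinds of algorithms compute single-valued $\Sigma_2^{p,O}$ functions.

For (1), take a minimal $Y_0\subseteq Y$ with the same sum as $Y$. If two different subsets of $Y_0$ had the same sum, an element belonging to only one would be absorbed by the sum of the other and could be dropped. Hence $|Y_0|\le\ell$. To certify the answer $s$, guess $Y_0$ with sum $s$ and check that $s\oplus w(x)=s$ for all $x\in Y$. Do this for each query in turn.

For (2), guess the coins of a successful run, the oracle answers, and witnesses for the positive answers. Check the negative answers universally.

For (3), answer each query by its first violation if there is one, and by the minimum otherwise. These answers are unique and have $\exists\forall$-certificates.

The last assertion is Proposition 1. □

## 6 Discussion and Conclusions

We have identified two obstacles to selecting preferred answer sets by algebraic measures. Unless NP = RP, no efficient compiler handles all partial orders. In the black-box model, even much more general methods cannot certify a canonical choice.

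Eiter and Kiesel (2023) study the cost of evaluating sums over a given semiring. Theorem 1 addresses the prior question of whether a suitable semiring can be constructed.

The work closest to Theorem 2 concerns total search problems at the second level of the polynomial hierarchy. Li (2024) gave a single-valued algorithm for Range Avoidance in the symmetric class $\mathrm S_2^p$, and Korten and Pitassi (2024) strengthened it to a reduction to LOP. Since $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ (Cai 2007), both problems have pseudodeterministic zero-error algorithms with an NP oracle. Hirsch and Volkovich (2026) give further bounds for LOP, and Gilboa et al. (2025) place the existence of an element that beats all others in $\mathrm S_2^p$.

On the negative side, Korten and Pitassi exclude such canonical algorithms for *Strong* Range Avoidance in the black-box model. That problem is not known to have a zero-error algorithm with an NP oracle. Fleming et al. (2026) show that LOP has no black-box reduction to it. Our lower bound applies to a problem that does have such an algorithm, and that differs from optimization over a linear order only by allowing incomparability.

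Several ingredients of the proofs come from elsewhere. Recovering a secret from inner products follows Goldreich and Levin (1989). Passing from local tests to subinstances is in the spirit of Håstad et al. (1995), and self-play by multiplicative weights follows Freund and Schapire (1999). Our treatment of predictable names is related to presampling (Unruh 2007) and to spread families (Alweiss et al. 2021).

The restrictions in Theorem 3 matter. Standard hardness assumptions derandomize Proposition 1 (Klivans and van Melkebeek 2002), so an unrelativized version is not expected. Idempotence cannot be dropped from item (1), because counting queries on rewritten programs simulate the polynomial hierarchy (Toda 1991).

**Outlook.** We leave open whether the bound in Theorem 2 can be raised to $2^{\Omega(n)}$, and whether it extends to pseudodeterministic algorithms with bounded error.

## Appendix A Proofs for Selecting Measures

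### A.1 Proof of Theorem 1

**(1) implies (2).** Compare interpretations $x$ by the lexicographic order of the characteristic vectors of the sets $\{z:x\succeq z\}$. These sets are distinct, and $x\succ y$ implies strict inclusion. So this is a linear extension. The first position at which two vectors differ can be found with an NP oracle.

If NP = RP, amplify an algorithm for SAT and fix its coins at random. With high probability this gives a circuit that is correct on all queries of the required length (Adleman 1978).

**(2) implies (3).** Let $>$ be the linear extension. For $x\in\{0,1\}^n$, define the word
$$u(x)=(1,x_1)\cdots(n,x_n)\,(n+1,x_1)\cdots(2n,x_n).$$
The semiring consists of $0$, $\infty$ and all *factors*, that is, contiguous subwords of these words, including the empty word. The product of two factors is their concatenation if this is a factor, and $\infty$ otherwise. The element $0$ annihilates, and every other product involving $\infty$ is $\infty$. This multiplication is associative.

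Call distinct factors $s,s'$ *rivals* if $asb=u(x)$ and $as'b=u(x')$ for some words $a,b$ and some $x,x'$. Rivals differ in both copies of some bit, so they have length greater than $n$. A factor of that length determines $a$, $b$ and $x$. Hence being equal or rivals is an equivalence relation.

Let $0$ be neutral for addition, and put $s\oplus s=s$. The sum of two rivals is the one whose interpretation is greater under $>$. All remaining sums are $\infty$. This addition is commutative and associative.

The identity $e(s\oplus s')=es\oplus es'$ is immediate unless $e,s,s'$ are factors and $s\ne s'$. In that case there are two possibilities.

- If $s,s'$ are rivals, then $es$ and $es'$ are each factors exactly when $e$ is a suffix of $a$. They are then rivals with the same interpretations, and otherwise both sides are $\infty$.
- If $s,s'$ are not rivals, then $es,es'$ are neither rivals nor equal factors. Both sides are $\infty$.

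Right distributivity is symmetric.

Let $p_1,\dots,p_n$ be the atoms and put $p_{n+i}=p_i$. The formula
$$\alpha=\prod_{i=1}^{2n}\bigl(p_i*(i,1)+\neg p_i*(i,0)\bigr)$$
satisfies $\alpha(x)=u(x)$. The overall weight is therefore $u(x)$ for the $>$-greatest answer set $x$. All required circuits can be built in polynomial time.

**(3) implies (1).** By Valiant and Vazirani (1986), it suffices to find the satisfying assignment of a uniquely satisfiable formula $\varphi$ in randomized polynomial time. Add variables that are forced to be true, so that this assignment $w\in\{0,1\}^d$ is nonzero and $|\varphi|$ is polynomial in $d$.

Identify $\{0,1\}^d$ with the field $\mathbb F$ of $2^d$ elements, and write $\langle r,z\rangle$ for the inner product of bit vectors modulo 2. Interpretations are tuples $(i,a,b,r)\in\{0,1\}\times\mathbb F^3$, where $i$ is a *tag*. Put $(i,a,b,r)\succ(i',a',b',r')$ if
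$$z=aa'+b+b'\ \text{ satisfies }\varphi,\qquad \langle r,z\rangle=0,\qquad \langle r',z\rangle=1.$$
A circuit for this relation can be built from $\varphi$. Call an interpretation *good* if $\langle r,w\rangle=0$, and *bad* otherwise. Every comparison ranks a good interpretation above a bad one. Thus $\succ$ is a preference without three-element chains.

Run the compiler, and suppose that it succeeds with code length $\ell$. Let $q=3(\ell+d)$. For each tag $i$, draw $q$ independent uniform interpretations with that tag, and let $Y_i$ be their set. Compute $y=\mathrm{dec}(s(Y_0\cup Y_1))$. We claim that
$$\Pr[y\text{ is bad}]\le 6q\,2^{-d}.\tag{1}$$

For a value $s$, let $Z_i(s)$ be the union of all sets of tag-$i$ interpretations with sum $s$. Put $Z_i=Z_i(s(Y_i))$, so that $Y_i\subseteq Z_i$. By a union bound over $s$, the probability that $Z_i$ has density below $3/4$ within its tag is at most $2^\ell(3/4)^q\le2^{-d}$.

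If $y\in Y_0$, then no member of $Z_1$ is better than $y$. Otherwise we could replace $Y_1$ by a set with the same sum that contains this member. The decoder would still return $y$, although $y$ would no longer be preferred.

Fix $Y_1$ such that $Z_1$ has density at least $3/4$. Then $Z_1$ contains at least half of the good interpretations with tag 1. Their pairs $(a,b)$ form a set $S\subseteq\mathbb F^2$ of density at least $1/2$. For uniform $(a',b')$, the points
$$(a,\ aa'+b'+w),\qquad a\in\mathbb F,$$
have uniform and pairwise independent second coordinates. The number of these points in $S$ has mean at least $2^{d-1}$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $2^{1-d}$. If it is nonzero, every bad $(0,a',b',r')$ has a better interpretation in $Z_1$.

Since $Y_0$ is independent of $Y_1$, the probability that $y$ is a bad member of $Y_0$ is at most $(1+2q)2^{-d}$. The same holds for $Y_1$, which proves (1).

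Repeat the experiment $20d$ times, and let $V$ be the span over $\mathbb F_2$ of the last components of the outputs. By (1), $w\in V^\perp$ with probability $1-o(1)$. Each output is one of $2q$ uniform samples. So, while the current span has at most $2^d/(4q)$ elements, a repetition increases its dimension with probability at least $1/2$. The expected number of repetitions needed to exceed this size is at most $2d$. By Markov's inequality, $|V^\perp|<4q$ at the end with probability at least $9/10$. In that case we try all elements of $V^\perp$ in $\varphi$. □

### A.2 Proof of Corollary 1

Take a language in $\mathrm{UP}\setminus\mathrm{P/poly}$. Add an instance of it to each interpretation. Compare only interpretations with the same instance, using its padded unambiguous verifier in place of $\varphi$. This is a polynomial-time preference.

Polynomial-size selecting measures would give polynomial-size randomized circuits for the language by the argument above, and hence deterministic ones. Polynomial-size linear extensions would give such measures. □

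## Appendix B Proof of the Lower Bound for Canonical Selection

### B.1 Parameters and two tools

Suppose that there is a canonical selector of cost $k=\lfloor2^{c\sqrt n}\rfloor$, where $n$ is large. In particular, $k\ge n$. Put
$$N=2^n,\qquad h=\lceil\log_2 3k\rceil+1,\qquad m=10^hk,\qquad\lambda=3mn,$$
$$D=400h^2\lambda,\qquad T=D^h,\qquad M=T^9,\qquad\rho=4M^2/N.$$
Since $\log T=O(\log^2k)$, we can fix $c>0$ so that $N\ge T^{1000}$.

For $1\le j\le h+1$, divide the times $0,\dots,T-1$ into consecutive *$j$-blocks* of length $D^{h+1-j}$. There is one 1-block. For $j\le h$, each $j$-block consists of $D$ many $(j+1)$-blocks. When a time $t$ is understood, $\tau_j$ denotes the first time in its $j$-block.

**Lemma 1.** *Let $|\Lambda|\le2^\lambda$, and let functions $g_t:\Lambda^h\to[0,1]$ be revealed one at a time. One can choose distributions $p_t$ on $\Lambda^h$, depending only on $g_0,\dots,g_{t-1}$, with the following properties.*

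1. *The law of the $j$-th coordinate is constant on each $(j+1)$-block and is determined when that block starts.*
2. *If, for each $j$, the $j$-th coordinate of $\sigma_t^*$ is constant on every $j$-block, then*
$$\sum_t g_t(\sigma_t^*)\le\sum_t\mathbb E_{\sigma\sim p_t}\,g_t(\sigma)+T/20.$$

*Proof.* Over $D$ rounds with arbitrary payoffs in $[0,1]$, exponential weights achieves an average payoff within $\sqrt{\ln|\Lambda|/(2D)}\le1/(20h)$ of every fixed action (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

Run one copy for each $j$-block and each prefix in $\Lambda^{j-1}$. Its rounds are the $D$ sub-blocks, and it supplies the conditional law of coordinate $j$ given that prefix. The payoff of an action in a round is the average of $g_t$ over that sub-block, with the prefix and the action fixed. Later coordinates are averaged according to their own copies. This defines $p_t$ and gives (1).

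Let $V_j$ be the total payoff when the first $j$ coordinates follow $\sigma_t^*$ and the others follow the copies. Applying the regret bound in each $j$-block gives $V_j-V_{j-1}\le T/(20h)$. Summing over $j$ proves (2). □

Let $U$ be a uniformly random set of $M$ names. A family $\mathcal F$ of nonempty sets of names is *thin* if, for every $q$, it has at most $(N/(4M))^q$ members of size $q$. By a fixed rule, choose a maximal collection of pairwise disjoint members of $\mathcal F$ contained in $U$, and let $J(\mathcal F)$ be its union. Every member of $\mathcal F$ contained in $U$ meets $J(\mathcal F)$.

**Lemma 2.** *Fix at most $2^{T^2}$ thin families. With probability at least $1-2^{-T^2}$, all of them satisfy $|J(\mathcal F)|\le2T^2$.*

*Proof.* A thin family has at most $2^q(N/(4M))^q$ disjoint unions of total size $q$. Each lies in $U$ with probability at most $(M/N)^q$. Sum the resulting bound $2^{-q}$ over all $q>2T^2$ and all families. □

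### B.2 Plans and trials

We use the same letter for a forest and its set of nodes. A forest $Q$ *extends* $B$ if $Q|B=B$ and all ancestors in $Q$ of nodes of $B$ lie in $B$. The *parent* of a node is its nearest ancestor. Two extensions of $B$ with disjoint new nodes have a *union*, in which the two sets of new nodes are mutually incomparable. This union is again a forest.

A *key* consists of a claim, a list $K$ of at most $m$ distinct names, and a proposed parent, possibly none, for each listed name. It *describes* an extension $Q$ of $B$ if $Q$ has node set $B\cup K$ and the nodes in $K\setminus B$ have the proposed parents.

For $s\ge k$, at most $2^k(N+1)^{2s}\le N^{3s}$ keys list at most $s$ names. Hence the set $\Lambda$ of keys has size at most $2^\lambda$. A *plan* is a tuple $\sigma=(\kappa_1,\dots,\kappa_h)\in\Lambda^h$. We denote its lists by $K_1,\dots,K_h$.

At time $t$, our construction will have forests $\emptyset=C_0,\dots,C_t$, each extending the previous one, and a set of *retired* names. A plan is *valid* at time $t$ if the following hold.

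- **(V1)** All its keys have the same claim, whose output lies in $K_1$, and $K_1\subseteq\dots\subseteq K_h\subseteq U$.
- **(V2)** $K_j\cap C_t\subseteq C_{\tau_j}$ for every $j$.
- **(V3)** The key $\kappa_h$ describes an extension $Q(\sigma)$ of $C_{\tau_h}$. Each $\kappa_j$ describes $Q(\sigma)|(C_{\tau_j}\cup K_j)$ as an extension of $C_{\tau_j}$. In each list $K_j$, the descendants of any node of $Q(\sigma)$ are consecutive.
- **(V4)** The *new part* $E(\sigma)=K_h\setminus C_{\tau_h}$ contains no retired name.

By (V2), $K_j\setminus C_{\tau_j}\subseteq E(\sigma)$ for every $j$. Since $C_{\tau_1}=\emptyset$, the output lies in $E(\sigma)$.

Consider two claims with different outputs and a forest $F$. For a set $X$ of nodes, take the first test of each claim that fails on $F|X$, if there is one. Let $S(X)$ be the union of their supports, so that $|S(X)|\le2k$. A *run* in $F$ is a sequence of distinct nodes that begins with the two outputs, in which every further node belongs to $S(X)$ for the set $X$ of its predecessors.

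Let $\sigma,\sigma'$ be valid plans with disjoint new parts, and let $A$ be the union of $Q(\sigma)$ and $Q(\sigma')$. Their *trial* is the run in $A$ that always adds the least node of $A$ in $S(X)\setminus X$, and stops when there is none. Write $X$ for its final set. With primes referring to $\sigma'$, put
$$H_j=C_{\tau_j}\cup K_j\cup K'_j.$$
Thus $H_1\subseteq\dots\subseteq H_h=A$. We say that $\sigma$ is *disqualified* if, for some $j<h$,
$$\bigl|(X\cap E(\sigma))\setminus K_{j+1}\bigr|>\tfrac16\,|X\setminus H_j|.$$
Disqualification of $\sigma'$ is defined symmetrically.

A plan $\sigma$ *beats* $\sigma'$ in exactly the following two cases.

- The plan $\sigma$ is valid and $\sigma'$ is not.
- Both are valid, their new parts are disjoint, and $\sigma$ is not disqualified. In addition, $\sigma'$ is disqualified or the claim of $\sigma$ holds in $A|X$.

Two plans cannot beat each other. Otherwise two claims with different outputs would hold in the nonempty forest $A|X$.

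### B.3 The random forest

Draw $U$. The *transcript* $\pi_t$ lists the plans drawn before time $t$ and says which were valid. It determines $C_0,\dots,C_t$. At each time $t<T$, take $p_t$ from Lemma 1 and do the following.

1. Call a nonempty set $W$ *popular* for $\pi_t$ if $\Pr[W\subseteq U\mid\pi_t]>\rho^{|W|}$. Retire $J(\mathcal F)$, where $\mathcal F$ is the family of popular sets.
2. Retire every name that is listed in the last key of a $p_t$-random plan with probability greater than $T^{-6}$.
3. Draw $\sigma_t$ from $p_t$. Put $g_t(\sigma)=1$ if $\sigma$ beats $\sigma_t$, and $g_t(\sigma)=0$ otherwise.
4. If $\sigma_t$ is valid, put $E_t=E(\sigma_t)$ and let $C_{t+1}$ be the union of $C_t$ and $Q(\sigma_t)$ over $C_{\tau_h}$. Otherwise put $E_t=\emptyset$ and $C_{t+1}=C_t$.

Retirement is permanent. The probability in step 1 is well defined, because the earlier steps determine the joint law of $U$ and $\pi_t$. The popular sets form a thin family, since at most $\binom Mq\rho^{-q}\le(N/(4M))^q$ of them have size $q$.

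At time $T$, perform step 1 once more. Then give every leaf a new child and add one isolated node, using the least unused and unretired names in $U$. Call these nodes $E_T$ and the resulting forest $P$. If too few names remain, put $E_T=\emptyset$.

Two independent samples from $p_t$ cannot beat each other. By symmetry,
$$\mathbb E\Bigl[\sum_{t<T}\mathbb E_{\sigma\sim p_t}\,g_t(\sigma)\Bigr]\le T/2.\tag{2}$$
Step 2 ensures that, for every name $x$ and every $t<T$,
$$\Pr[x\in E_t\mid U,\pi_t]\le T^{-6}.\tag{3}$$
Every popular subset of $U$ contains a retired name, and $E_t\subseteq U$ contains none. So, for every set $W$ and every $t\le T$,
$$\Pr[W\subseteq E_t\mid\pi_t]\le\rho^{|W|}.\tag{4}$$

### B.4 Names that can be reconstructed

We define a procedure that reconstructs names in a run from short descriptions. Its input is a forest $B$ with at most $Tm$ nodes, two keys $\kappa,\kappa'$ with lists $K,K'$, and a list of *records*. The nodes in $B\cup K\cup K'$ are *known*. Each record stands for a further node whose name is not supplied. It consists of seven numbers in $\{1,\dots,M\}$, which specify:

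- the step at which the node occurs in the run;
- its position in the sorted set $S(X)$ at that step;
- its parent among the known nodes and the records, if it has one;
- the endpoints of two possibly empty intervals, containing its descendants in $K$ and in $K'$.

The procedure orders the known nodes by the union of the two extensions of $B$ described by the keys. It adds the relations stated in the records and takes the transitive closure. It then replays a run for the two claims. At a step with a record, it reads the name from the stated position of $S(X)$. At any other step, it takes the least known name in $S(X)\setminus X$. After the last record, it returns the names found for the records. If an instruction is undefined, it returns nothing.

Let $\mathcal G(B,\kappa,\kappa')$ consist of all nonempty sets $G$ that are contained in the output for some list of at most $6|G|$ records. This family does not depend on $U$. Its number of members of size $q$ is at most
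$$\sum_{u\le6q}(2M^7)^u\le M^{48q},$$
so it is thin.

Let $j<h$, let $I$ be a $j$-block starting at $\tau$, and let $\kappa$ be a key. For $t\in I$, write $\mathcal G_t=\mathcal G(C_\tau,\kappa,\kappa')$, where $\kappa'$ is the $j$-th key of $\sigma_t$.

- A *hit* for $(I,\kappa)$ is a set $G\in\mathcal G_t$, for some $t\in I$, with $G\subseteq\bigcup_{s>t}E_s$.
- A time $t\in I$ is *exposed* for $(I,\kappa)$ if some $G\in\mathcal G_t$ is contained in $\bigcup_{\tau_{j+1}\le s<t}E_s$.

**Lemma 3.** *With probability $1-o(1)$, all of the following hold.*

1. *Every run in a forest with nodes in $U$ has fewer than $3k$ nodes.*
2. *The forest $P$ is nonempty, and all its leaves lie in $E_T$.*
3. *For every $j<h$, every $j$-block $I$ and every key $\kappa$ listing at most $10^jk$ names, any pairwise disjoint hits for $(I,\kappa)$ have total size at most $9\cdot10^jk$.*
4. *For every $j<h$, every $j$-block $I$ and every key $\kappa$, fewer than $\lambda$ of the $(j+1)$-blocks in $I$ contain a time exposed for $(I,\kappa)$.*

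*Proof.* (1) The first $3k$ nodes of a run are determined by the two claims, the positions of the nodes in the sets $S(X)$, and their parents among these $3k$ nodes. The probability that any such set lies in $U$ is at most
$$4^k(6k^2M/N)^{3k}\le2^{-k}.$$

(2) There are at most $(T+1)2^{T(h\lambda+1)}$ transcripts and at most $2^{(T+2)\lambda}$ triples $(B,\kappa,\kappa')$. Together they index fewer than $2^{T^2}$ thin families. Each of these families is fixed independently of the outcome of $U$. By Lemma 2, with probability $1-o(1)$, all their sets $J$ have size at most $2T^2$. Call such a $U$ *typical*.

Step 2 retires at most $mT^6$ names at a time. For typical $U$, at most $mT^7+2T^2(T+1)$ names are therefore retired. The forest needs at most $2Tm+1$ names. The sum is below $M$, so the final step succeeds.

(3) Fix $I$ and $\kappa$. Describe a collection of disjoint hits of total size $q$ as follows. For each hit, give its size, its time $t$, and its index among the members of $\mathcal G_t$ of that size. For each of its names, in sorted order, give the time $s>t$ at which the name is added. There are at most $(2T^2M^{48})^q$ descriptions.

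Fix one description. The names that it assigns to time $s$ are determined by $\pi_s$, and for the description to be correct they must be distinct. Applying (4) successively shows that it is correct with probability at most $\rho^q$. Hence a collection of total size $q$ exists with probability at most
$$(8T^2M^{50}/N)^q\le N^{-q/2}.$$
Put $r=10^jk$. The sum of these bounds over $q>9r$ is at most $N^{-4r}$. There are at most $N^{3r}$ eligible keys for each block, and at most $T$ blocks in all. The total failure probability is at most $T/N$.

(4) Fix $I$, $\kappa$ and a typical $U$. Condition on the transcript at the start of a $(j+1)$-block $I'\subseteq I$, and let $t\in I'$. By Lemma 1(1), the law of the $j$-th key $\kappa'$ of $\sigma_t$ is already fixed. Thus $\kappa'$ is independent of the sets $E_s$ with $s\in I'$ and $s<t$.

If $t$ is exposed, one of these sets meets $J(\mathcal G(C_\tau,\kappa,\kappa'))$. By (3), this has probability at most $2T^2\cdot T\cdot T^{-6}$. So $I'$ contains an exposed time with conditional probability at most $2T^{-2}\le1/(4D)$.

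The probability that this happens in at least $\lambda$ sub-blocks is at most $\binom D\lambda(4D)^{-\lambda}\le4^{-\lambda}$. A union bound over keys and blocks gives $T2^{-\lambda}=o(1)$. □

### B.5 Plans that win too often

Fix an outcome that satisfies Lemma 3. Some claim $\gamma$ holds in $P$. Its output $y$ is a leaf, so $y\in E_T$. Fix a depth-first preorder of $P$. In this order, the descendants of every node are consecutive.

We assign a set $K_I$ and a key $\kappa_I$ to each $j$-block $I$, for $j\le h$, by recursion on $j$. For the 1-block, put $K_I=\{y\}$. If $I$ starts at $\tau$, let $\kappa_I$ have claim $\gamma$, list $K_I$ in depth-first order, and describe $P|(C_\tau\cup K_I)$.

If $j<h$, choose a maximal collection of pairwise disjoint hits for $(I,\kappa_I)$. Add their names to $K_I$, and use the resulting set as $K_{I'}$ for all $(j+1)$-blocks $I'\subseteq I$. By Lemma 3(3), $|K_I|\le10^jk\le m$ throughout. By maximality,
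$$\text{every hit for }(I,\kappa_I)\text{ meets }K_{I'}.\tag{5}$$

Let $\sigma_t^*$ be the plan consisting of the keys of the blocks that contain $t$. This sequence satisfies the hypothesis of Lemma 1(2). Call a time $t$ *good* if:

- **(G1)** for every $j\le h$, the $j$-block $I$ containing $t$ satisfies $K_I\cap\bigcup_{s\in I}E_s=\emptyset$;
- **(G2)** for the $h$-block $I$ containing $t$, no node of $K_I$ has an ancestor in $E_t$;
- **(G3)** for every $j<h$, the time $t$ is not exposed for $(I,\kappa_I)$, where $I$ is its $j$-block.

Condition (G1) always holds for $j=1$. For each $j>1$, it fails at a fraction of at most $m/D$ of the times, because $D$ sibling blocks share one set of at most $m$ names.

Within an $h$-block, the sets $E_t$ are mutually incomparable. Since ancestors form a chain, a node has ancestors in at most one of these sets. Thus (G2) fails at a fraction of at most $m/D$.

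By Lemma 3(4), (G3) fails at a fraction of at most $\lambda/D$ for each $j$. Altogether, the fraction of times that are not good is at most $2h\lambda/D\le1/200$.

**Lemma 4.** *At every good time $t$, the plan $\sigma_t^*$ beats $\sigma_t$.*

*Proof.* Write $K_j$ for the lists of $\sigma_t^*$ and $K'_j$ for those of $\sigma_t$. The plan $\sigma_t^*$ satisfies (V1) and (V3) by construction, and (V2) by (G1). Also by (G1), all nodes of its new part are added after time $t$. They are therefore unretired at time $t$, which gives (V4). So $\sigma_t^*$ is valid, and we may assume that $\sigma_t$ is valid too.

The new part of $\sigma_t$ is $E_t$. It is disjoint from $E(\sigma_t^*)$. The two sets are mutually incomparable, by (G2) and because later nodes are never ancestors of earlier ones. Hence the forest $A$ of their trial is an induced subforest of $P$. Let $X$ be the trial.

Suppose that $\gamma$ fails in $A|X=P|X$. Its first failing test passes in $P$, so the support contains a node $z\in P\setminus X$. Since the trial has stopped, $z\notin A$. Appending $z$ to $X$ gives a run in $P$. In what follows, $Y$ denotes either $X$ or, if $\gamma$ fails, this longer run. In both cases $|Y|<3k$ by Lemma 3(1). Put $n_j=|Y\setminus H_j|$.

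*Reconstruction.* Fix $j<h$. We show that the procedure of B.4 recovers $Y\setminus H_j$ from $C_{\tau_j}$, the two $j$-th keys, and one record for each node of $Y\setminus H_j$.

The known nodes are exactly $H_j$. The keys give their correct order, because $K_j\setminus C_{\tau_j}$ and $K'_j\setminus C_{\tau_j}$ lie in the two incomparable new parts.

The descendants of any node form an interval in $K_j$, by the depth-first order. They also form an interval in $K'_j$. For nodes of $Q(\sigma_t)$ this is (V3), and other nodes have no descendants in $K'_j$. So the required records exist.

The records determine the whole order on $H_j\cup Y$. Indeed, the ancestors of an unknown node are its recorded parent and that parent's ancestors. A known node with an unknown ancestor is not in $C_{\tau_j}$, so it appears in one of that ancestor's intervals.

Finally, whenever the trial adds a known node, that node is the least known name in $S(\cdot)$ not yet used. The replay is therefore correct.

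Consequently, every subset of $Y\setminus H_j$ with more than $n_j/6$ elements belongs to $\mathcal G_t$, formed for the $j$-block $I$ of $t$ and the key $\kappa_I$.

*Two bounds.* The nodes of $Y\setminus K_{j+1}$ that are added after time $t$ lie outside $H_j$. There are at most $n_j/6$ of them, since otherwise they would form a hit disjoint from $K_{j+1}$, contrary to (5). Applied to $Y=X$ and all $j<h$, this shows that $\sigma_t^*$ is not disqualified.

The nodes of $Y$ that are added at times $s$ with $\tau_{j+1}\le s<t$ also lie outside $H_j$, by (V2) for both plans. There are at most $n_j/6$ of them, since $t$ is not exposed.

*Halving.* If $\sigma_t$ is disqualified, or if $\gamma$ holds in $A|X$, then $\sigma_t^*$ wins. Assume neither, and let $Y$ be $X$ followed by $z$. Since $\sigma_t$ is not disqualified and $z\notin E_t$, at most $n_j/6$ nodes of $Y$ lie in $E_t\setminus K'_{j+1}$.

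Every node of $Y\setminus H_{j+1}$ is added at time $\tau_{j+1}$ or later. According to whether this happens after, before or at time $t$, it is counted by one of these three bounds. Hence
$$n_{j+1}\le n_j/2\qquad(1\le j<h).$$
This gives $n_h<3k/2^{h-1}\le1$. But $H_h=A$ and $z\in Y\setminus A$, so $n_h\ge1$, a contradiction. □

*Proof of Theorem 2.* By Lemmas 3 and 4, with probability $1-o(1)$ we have $\sum_tg_t(\sigma_t^*)\ge(199/200)T$. Lemma 1 then gives
$$\sum_t\mathbb E_{\sigma\sim p_t}\,g_t(\sigma)\ge0.9\,T.$$
The left side is always nonnegative, so its expectation is at least $(0.9-o(1))T$. This contradicts (2). Hence no canonical selector of cost $k$ exists. □
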